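# VIDEO AND ACTION: HOW WIDE MUST AN IN-CONTEXT LEARNER BE TO USE BOTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An embodied learner often receives a demonstration as both video and action. For one modality, a recent analysis gives the representation width at which linear attention predicts the learner's response exactly. We ask what width is needed when two modalities share one representation. The answer depends on the matrix pencil they form, and the subspaces that settle the one-modality problem do not determine it. We prove three results. **(i)** An explicit rational number $\omega$, computable in polynomial time, is a sharp threshold: the risk can be made arbitrarily small at every width above $\omega$ and at no width below it. This gives the least width exactly, except in one boundary case where it gives it to within one. **(ii)** When video reveals the whole task and action is a linear transform of it with distinct eigenvalues, $\omega$ is a maximum of normalized Krylov ranks. Action can then reduce the width although it reveals nothing new. **(iii)** Tractability ends here. Deciding whether zero risk is attained is NP-hard for two modalities, and deciding whether it can be approached is NP-hard for three.

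## 1 INTRODUCTION

In embodied in-context learning (ICL), a learner predicts its own response from a demonstration given by a different body. Anonymous (2026) models the two bodies by distinct feature maps acting on a common hidden task. Their Proposition 1 determines the width needed for exact prediction from three subspaces of the task space. Their experiments show that video and action together can outperform either alone, but the proposition treats one response channel.

Two channels raise a question that one does not. Each learned feature now extracts two task directions, one from video and one from action, so a feature may do twice the work. Either direction may also contain a component that is irrelevant to the learner. Cancelling it can require another feature, which brings an irrelevant component of its own. The width depends on how these chains of cancellations close up.

We determine this width in the same population model, with one attention matrix per modality. **(i) Two modalities have a computable threshold.** A family of rank inequalities is necessary for vanishing risk, and it is sufficient outside one boundary case (Proposition 1). **(ii) A redundant modality can save width.** We compute the saving when action is a linear transform of video (Corollary 2). It varies between problems with identical subspace geometry. **(iii) Exact prediction and a third modality are both hard.** Unless P = NP, neither has an efficiently checkable criterion (Proposition 3).

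## 2 RELATED WORK

**In-Context Feature Learning.** Kim & Suzuki (2024) study a two-layer representation followed by linear attention when context and query have the same features. Anonymous (2026) allows them to differ and is the closest earlier result. Barnfield et al. (2026) show that one self-attention layer is not Bayes-optimal in a multimodal data model, whereas multilayer cross-attention is. Huang et al. (2026) study modality asymmetries experimentally. We know of no earlier characterization of the shared width required by two demonstration channels.

**Degenerations of Pencils and Modules.** Pokrzywa (1986) and Bongartz (1996) describe when one matrix pencil is a limit of copies of another. Our problem requires deforming a pencil together with a map into a fixed target. Kerkmann & Reineke (2014) give numerical criteria for non-emptiness and irreducibility of Grassmannians of subrepresentations of Dynkin quivers. Iarrobino (2004) studies related closure questions for spaces of binary forms. Our deformation result, Lemma 5, allows any real pencil as the target, and to our knowledge it is new. Its tools are classical: degeneration along extensions, Auslander–Reiten duality, reflection, and Hecke modification.

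**Exact and Approximate Representation.** The distinction between attaining and approaching zero error is familiar from tensor rank and border rank (de Silva & Lim, 2008). Our three-modality reduction begins with the standard encoding of cliques as precedence-closed sets, as in partially ordered knapsack (Garey & Johnson, 1979).

## 3 COMBINING DEMONSTRATION MODALITIES

### 3.1 From One Modality to Several

> **Assumptions**
>
> **Tasks and responses.** Inputs follow a law $\mathbb P$ on $\mathbb R^d$ with finite second moment. Let $\mathcal B\subset L^2(\mathbb P)$ be the bias-free ReLU Barron space. There are $\ell$ demonstrator maps $f_1,\dots,f_\ell\in\mathcal B^k$ and a nonzero learner map $g\in\mathcal B^k$. A task $\beta$, independent of the i.i.d. inputs, satisfies $\mathbb E[\beta\beta^\top]=I_k$. Modality $c$ records $y_i^c=\beta^\top f_c(x_i)$, and the target is $\beta^\top g(x_q)$. Modality 1 is video and modality 2 is action.
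>
> **Learner.** One representation $h\in\mathcal B^m$ of width $m$ is shared by all modalities. Each modality has its own matrix $W_c\in\mathbb R^{m\times m}$.

The prediction and its infinite-context risk are

$$
\widehat y=\frac1n\sum_{c=1}^{\ell}\sum_{i=1}^n y_i^c\,h(x_i)^\top W_c\,h(x_q),
\qquad
\mathcal L(h,W)=\frac12\,\mathbb E\Big\|g-\sum_c\mathbb E[f_ch^\top]W_ch\Big\|^2 .
\tag{1}
$$

For $\ell=1$ this is the predictor of Anonymous (2026). We study

$$m_*=\min\{m:\ \inf\nolimits_{h,W}\mathcal L(h,W)=0\}.$$

If $\mathbb E\|x\|^4<\infty$, the risk at context length $n$ equals $\mathcal L(h,W)$ plus a finite variance divided by $n$. In that case $m_*$ is also the least width at which the optimal finite-context risk tends to zero.

Write

$$
K_g=\mathbb E[gg^\top],\quad r=\operatorname{rank}K_g,\quad C_c=\mathbb E[f_cg^\top],\quad
\Gamma_c\phi=\mathbb E[f_c\phi],\quad \mathcal D_c=\Gamma_c\mathcal B .
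$$

With $\mathcal R$ denoting column space, put $\mathcal V=\mathcal R(K_g)$ and $\mathcal T=\mathcal V+\sum_c\mathcal R(C_c)$. Call modality $c$ *complete* if $\mathcal D_c=\mathbb R^k$.

### 3.2 Features Shared by Two Modalities

Let $\ell=2$. A *test* is a pair $Z=(Z_1,Z_2)$ of real $p'\times p$ matrices, of any size. Define

$$
\rho(Z)=\dim\Big\{\big(BK_g,\ \mathbb E[\psi g^\top]\big):\ B\in\mathbb R^{p'\times k},\ \psi\in\mathcal B^p,\ Bf_1=Z_1\psi,\ Bf_2=Z_2\psi\Big\}.
\tag{2}
$$

The constraints say that, after mixing task coordinates by $B$, both modalities are built from the same $p$ functions. The representation sees such a pair $(B,\psi)$ only through the $pm$ numbers $\mathbb E[\psi h^\top]$, while the target depends on it through $\rho(Z)$ numbers. This suggests the threshold

$$
\omega=\sup_Z\frac{\rho(Z)}{p},
\tag{3}
$$

where $0/0=0$ and a positive number divided by zero is $\infty$. We also need

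$$
\omega_0=\dim\big(\mathcal T+(\Gamma_1+\lambda\Gamma_2)\mathcal B\big)-\dim(\Gamma_1+\lambda\Gamma_2)\mathcal B
\qquad\text{for generic }\lambda\in\mathbb R .
$$

This counts the directions of $\mathcal T$ missed by a generic blend of the modalities. It is zero if either modality is complete.

### 3.3 Theoretical Analysis

In computational statements, $\mathbb P$ is uniform on the coordinate vectors of $\mathbb R^d$, and the feature maps are given as tables of rational values.

**Proposition 1 (Joint width threshold).** *Let $\ell=2$.*

*(a) The threshold $\omega$ is finite if and only if $\mathcal V\subseteq\mathcal D_1+\mathcal D_2$. In that case it is rational and $\max(r,\omega_0)\le\omega\le3r$.*

*(b) If $m<\omega$, then $\inf\mathcal L>0$. If $m\ge\omega$ and $m>\omega_0$, then $\inf\mathcal L=0$. Hence*

$$
m_*=\lceil\omega\rceil\quad\text{if }\omega>\omega_0,
\qquad
m_*\in\{\omega,\omega+1\}\quad\text{if }\omega=\omega_0 .
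$$

*(c) Both $\omega$ and $\omega_0$ are computable in polynomial time.*

In particular, $m_*=\lceil\omega\rceil$ whenever either modality is complete. The substance of the result is sufficiency: outside the boundary case, the counting argument of Section 3.2 is the only obstruction.

**Corollary 2 (Redundant action).** *Suppose video is complete and $f_2=\Lambda f_1$, where $\Lambda$ has $k$ distinct complex eigenvalues. Then*

$$
m_*=\max\left\{r,\ \max_{b\ge1}\left\lceil\frac{\operatorname{rank}\,[\,C_1,\Lambda C_1,\dots,\Lambda^bC_1,\ K_g,\Lambda K_g,\dots,\Lambda^{b-1}K_g\,]}{b+1}\right\rceil\right\}.
\tag{4}
$$

**Proposition 3 (Limits of width formulas).**

*(a) For $\ell=2$, it is NP-hard to decide whether $\mathcal L=0$ is attained at a given width.*

*(b) For $\ell=3$, it is NP-hard to distinguish "$\mathcal L=0$ is attained" from "$\inf\mathcal L>0$" at a given width, even when video is complete.*

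With complete video, $m_*$ is therefore computable in polynomial time for two modalities and NP-hard to compute for three. All proofs are in Appendix A.

## 4 EXAMPLES

We consider three questions:

- **Q1: How much width can a redundant modality save?**
- **Q2: How much width can complementary modalities cost?**
- **Q3: Do both values in the boundary case occur?**

The functions called $u$, $\phi$ and $\phi'$ below have jointly orthonormal coordinates in $\mathcal B$.

**Q1: The saving depends on the length of a cancellation chain.** Fix $r$ and $1\le L\le r$, and put $k=r(2r+1)$. Let $\Lambda$ shift the first $r(2L+1)$ coordinates cyclically by $e_i\mapsto e_{i+1}$, and act as $\operatorname{diag}(2,3,\dots)$ on the rest. Set

$$f_1=(\phi_0,\dots,\phi_{k-1})^\top,\qquad f_2=\Lambda f_1,\qquad g=\sum_{i=0}^{r-1}e_{i(2L+1)+L+1}\,\phi_{i(2L+1)} .$$

For every $L$, both modalities are complete, and $\mathcal V$, $\mathcal R(C_1)$, $\mathcal R(C_2)$ are mutually orthogonal of dimension $r$. Either modality alone needs width $2r$ (Lemma 4). The rank in (4) is $r\min(2b+1,2L+1)$, so together they need

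$$m_*=2r-\Big\lfloor\frac r{L+1}\Big\rfloor .$$

The saving falls from $\lfloor r/2\rfloor$ to zero while the relative position of $\mathcal V,\mathcal R(C_1),\mathcal R(C_2),\mathcal D_1,\mathcal D_2$ stays the same. No criterion built from these five subspaces can give the joint width.

**Q2: The width can reach $3r$.** One sufficient modality never needs more than $2r$. Now let $\chi=(u,\phi,\phi')$ consist of three blocks of length $r$. Put $f_1=(\chi,0)$, $f_2=(0,\chi)$ and $g=(0,u,0,0,0,u)$. The test $Z_1=(1,0)^\top$, $Z_2=(0,1)^\top$ admits $\psi=w^\top\chi$ and $B=\operatorname{diag}(w^\top,w^\top)$ for every $w\in\mathbb R^{3r}$. The pair in (2) determines $w$, so $\omega=3r$. Width $3r$ suffices by Appendix A.3.

**Q3: Both boundary values occur.** For scalar $u,\phi_1,\phi_2$, let

$$f_1=(u,0,\phi_1,\phi_2,0),\qquad f_2=(0,u,0,\phi_1,\phi_2),\qquad g_\pm=(0,0,u,0,\pm u).$$

Both targets have $\omega=\omega_0=2$. The least width is $2$ for $g_-$ and $3$ for $g_+$ (Appendix A.6).

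## 5 CONCLUSION

For two modalities, the width needed for vanishing risk is governed by an efficiently computable ratio of ranks. The ratio shows when redundant action saves width and when complementary modalities demand more of it. The results concern the expressivity of one linear-attention layer. They do not address training, and approaching zero risk may require unbounded attention weights. We leave open whether the choice between $\omega$ and $\omega+1$ in the boundary case can be made in polynomial time.

## A THEORETICAL DEFINITIONS AND PROOFS

### A.1 Reduction to Finite Dimensions

Fix a finite-dimensional space $\mathcal E\subseteq\mathcal B$ containing all coordinates of the $f_c$ and $g$. Projecting $h$ orthogonally onto $\mathcal E$ preserves each $\mathbb E[f_ch^\top]$ and does not increase $\mathcal L$. Projecting $\psi$ changes nothing in (2). We therefore take $h$ and $\psi$ to have coordinates in $\mathcal E$.

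Let $\mathcal U$ be the span of the coordinates of $g$, so $\dim\mathcal U=r$ and $\Gamma_c\mathcal U=\mathcal R(C_c)$. Write $\Gamma\mathcal S=\sum_c\Gamma_c\mathcal S$ and $\widehat g=\sum_c\mathbb E[f_ch^\top]W_ch$.

**Lemma 4.** *For any number $\ell$ of modalities:*

*(a) Zero risk is attained at width $m$ if and only if some $\mathcal S$ with $\mathcal U\subseteq\mathcal S\subseteq\mathcal E$ has $\dim\mathcal S\le m$ and $\mathcal V\subseteq\Gamma\mathcal S$.*

*(b) If $\inf\mathcal L=0$ at width $m\le\dim\mathcal E$, then some $m$-dimensional $\mathcal S$ with $\mathcal U\subseteq\mathcal S\subseteq\mathcal E$ has $\dim(\Gamma\mathcal S+\mathcal V)\le\ell m$.*

*Proof.* Part (a) follows the one-modality argument of Anonymous (2026). If $\mathcal S$ contains the coordinates of $h$, it contains those of $\widehat g$, and $\Gamma\mathcal S$ contains the columns of $\mathbb E[\widehat gg^\top]$. Taking $\widehat g=g$ proves necessity.

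Conversely, let $h$ span $\mathcal S$ and write $g=Dh$. Since $g\in\mathcal V$ almost surely, we may project the columns of $D$ onto $\mathcal V$. Then $D=\sum_c\mathbb E[f_ch^\top]W_c$ is solvable.

For (b), let $\widehat g_j\to g$, and choose $m$-dimensional spaces $\mathcal S_j$ containing the coordinates of $h_j$. Along a subsequence, $\mathcal S_j\to\mathcal S$ and $\Gamma\mathcal S_j\to\mathcal T'$ in Grassmannians, with $\dim\mathcal T'\le\ell m$. The containments above pass to the limit and give $\mathcal U\subseteq\mathcal S$ and $\Gamma\mathcal S+\mathcal V\subseteq\mathcal T'$. □

### A.2 Pencils and Conventions

A *pencil* $X$ is a pair of linear maps $X_1,X_2:X^s\to X^t$ between finite-dimensional real spaces. Its size is $(\dim X^s,\dim X^t)$. The spaces $\operatorname{Hom}(X,Y)$ and $\operatorname{Ext}(X,Y)$ are the kernel and cokernel of

$$\partial_{X,Y}:(\eta^s,\eta^t)\longmapsto(Y_c\eta^s-\eta^tX_c)_{c=1,2}.$$

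We write $\hom$ and $\operatorname{ext}$ for their dimensions. The difference $\langle X,Y\rangle=\hom(X,Y)-\operatorname{ext}(X,Y)$ is bilinear in the two sizes. We use four standard facts (Auslander et al., 1995; Beilinson, 1978).

**(K1) Kronecker blocks.** Every pencil is a direct sum of blocks of three kinds:

- $P_b$, of size $(b,b+1)$, for $b\ge0$;
- $I_b$, of size $(b+1,b)$, for $b\ge0$;
- regular blocks $R_{q,i}$, of size $(i\deg q,i\deg q)$, for an irreducible real binary form $q$ and $i\ge1$.

The maps of $I_b$ delete the last and the first coordinate, and $P_b$ is its transpose. The values of $\hom(\text{row},\text{column})$ are:

| | $P_b$ | $R_{q,i}$ | $I_b$ |
|---|---|---|---|
| $P_a$ | $(b-a+1)_+$ | $i\deg q$ | $a+b$ |
| $R_{q',j}$ | $0$ | $\mathbf 1\{q=q'\}\min(i,j)\deg q$ | $j\deg q'$ |
| $I_a$ | $0$ | $0$ | $(a-b+1)_+$ |

**(K2) Extensions.** Order the blocks by $P_0\prec P_1\prec\dots\prec\text{regular}\prec\dots\prec I_1\prec I_0$. Then $\operatorname{Ext}(Y,Z)=0$ if $Y\preceq Z$ and the two are not both regular. Also $\operatorname{Ext}(P_a,P_{a-1})=0$. A pencil $X$ of the same size as $P_a^m$ is isomorphic to it if and only if $\operatorname{Ext}(X,X)=0$, which is a Zariski-open condition.

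**(K3) Duality.** Put $\tau I_e=I_{e+2}$, and $\tau P_e=P_{e-2}$ for $e\ge2$. For these blocks $J$, there is an isomorphism $\operatorname{Ext}(J,Y)\cong\operatorname{Hom}(Y,\tau J)^*$, natural in $Y$.

**(K4) Sheaves.** Consider coherent sheaves $\mathscr X$ on $\mathbf P^1_{\mathbb R}$ with $H^1(\mathscr X(-1))=0$. Multiplication by the two homogeneous coordinates gives a pencil $H^0(\mathscr X(-1))\rightrightarrows H^0(\mathscr X)$. This is an exact equivalence onto the pencils without $I$ blocks, and it preserves $\operatorname{Ext}$. It sends $\mathscr O(b)$ to $P_b$ and $\mathscr O/q^i$ to $R_{q,i}$.

For a morphism $\varphi:X\to M$, define

$$\rho_\varphi(Z)=\dim\{\theta\varphi:\theta\in\operatorname{Hom}(M,Z)\}.$$

Our problem supplies the pencil $M=(\Gamma_1,\Gamma_2:\mathcal E\to\mathbb R^k)$, its subpencil $X_0=(\mathcal U\rightrightarrows\mathcal T)$, and the quotient $\overline M=M/X_0$. The pairs $(B,\psi)$ in (2) are exactly the morphisms $M\to Z$, with $\psi$ acting by $\phi\mapsto\mathbb E[\psi\phi]$. Such a morphism vanishes on $X_0$ exactly when $BK_g=0$ and $\mathbb E[\psi g^\top]=0$. Therefore

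$$
\rho(Z)=\rho_{X_0\hookrightarrow M}(Z)=\hom(M,Z)-\hom(\overline M,Z).
\tag{5}
$$

### A.3 Proof of Proposition 1

**Necessity in (b).** Let $\widehat g_j\to g$ at width $m$, and fix a test $Z$. On $\operatorname{Hom}(M,Z)$ consider the linear maps

$$L_j(B,\psi)=\big(B\,\mathbb E[\widehat g_jg^\top],\ \mathbb E[\psi\widehat g_j^\top]\big).$$

If $\mathbb E[\psi h_j^\top]=0$, the second component vanishes. So does the first, because $B\,\mathbb E[f_ch_j^\top]=Z_c\,\mathbb E[\psi h_j^\top]$. Hence $\operatorname{rank}L_j\le pm$. The $L_j$ converge to the map in (2), so $\rho(Z)\le pm$.

**Parts (a) and (c).** Both $\rho$ and $p$ are additive over direct sums, so blocks suffice in (3). Let $\nu(N)$ be the number of $P$ blocks of a pencil $N$. It equals $\dim\operatorname{coker}(N_1+\lambda N_2)$ for generic $\lambda$, so $\omega_0=\nu(M)-\nu(\overline M)$.

All blocks of $M$ and $\overline M$ have index at most $k$. By (5) and (K1), along each family $(P_b)_b$, $(I_b)_b$ and $(R_{q,i})_i$,

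$$
\rho(Z)/p=\omega_0+\text{const}/p\qquad\text{once the index exceeds }k .
\tag{6}
$$

If neither pencil has a block at $q$, the ratio at $R_{q,i}$ is $\omega_0$ for every $i$. Thus $\omega$ is the maximum of $\omega_0$ and finitely many ratios: those with index at most $k+1$ and, for regular blocks, with $q$ occurring in $M$ or $\overline M$.

For rational data, each such $q$ divides a chosen nonzero minor of maximal order of the homogeneous pencil $M$ or $\overline M$. Factor these two minors over $\mathbb Q$ in polynomial time (Lenstra et al., 1982). For an irreducible factor $\chi$, the companion pencil of $\chi^i$ is the sum of the $R_{q,i}$ with $q\mid\chi$. These blocks have equal ratios by Galois conjugacy, so the companion pencil can be used as the test. Every required value of (5) is then a rational rank computation of polynomial size. The number $\omega_0$ is the ratio at any rational point where neither minor vanishes. This proves (c).

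If $\mathcal V\not\subseteq\mathcal D_1+\mathcal D_2$, a row $B$ annihilating $\mathcal D_1+\mathcal D_2$ but not $\mathcal V$ gives $\rho(P_0)>0$, so $\omega=\infty$. Otherwise, write each vector of a basis of $\mathcal V$ as $\Gamma_1\phi+\Gamma_2\phi'$, and adjoin these functions to $\mathcal U$. Lemma 4(a) gives zero risk at width $3r$, so $\omega\le3r$. Finally $\rho(I_0)=r$. This proves (a).

**Sufficiency in (b).** Fix $m\ge1$. For $a\ge1$, say that a morphism $\varphi:X\to M$ has *type $a$* if $X$ has the size of $P_a^m$. Call it *approximable* if there are morphisms $\varphi_j:X^{(j)}\to M$, on the same vector spaces, with $X^{(j)}\cong P_a^m$ and $(X^{(j)},\varphi_j)\to(X,\varphi)$. The target stays fixed. Limits of approximable morphisms are approximable.

**Lemma 5 (Deformation).** *Let $M$ be any real pencil. A morphism $\varphi:X\to M$ of type $a$ is approximable if*

$$\rho_\varphi(Z)\le m\hom(P_a,Z)\quad\text{for every block }Z, \tag{7}$$

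$$\lim_{b\to\infty}\rho_\varphi(P_b)/b<m. \tag{8}$$

The lemma is proved in A.4. Suppose $m\ge\omega$ and $m>\omega_0$. The tests $I_0$ and $I_1$ give $r\le m$ and $\dim\mathcal T\le2m$. Put

$$X=X_0\oplus I_0^{\,m-r}\oplus P_0^{\,2m-\dim\mathcal T},$$

and let $\varphi:X\to M$ be the inclusion on $X_0$ and zero elsewhere. It has type $1$. Since $\hom(P_1,Z)=p$, conditions (7) and (8) follow from (5) and (6).

Take approximants $(X^{(j)},\varphi_j)$. Because $X^{(j)}\cong P_1^m$, the square matrix $G_j=[X_1^{(j)}\ X_2^{(j)}]$ is invertible. Let $h_j$ and $h$ list the images of the standard basis under $\varphi_j^s$ and $\varphi^s$. Then

$$\big[\,\mathbb E[f_1h_j^\top]\ \ \mathbb E[f_2h_j^\top]\,\big]=\varphi_j^tG_j .$$

As in Lemma 4, $g=Dh$ with $\mathcal R(D)\subseteq\mathcal V\subseteq\mathcal R(\varphi^t)$. Write $D=\varphi^tC$, and let $W_1,W_2$ be the upper and lower halves of $G_j^{-1}C$. Then $\widehat g_j=\varphi_j^tCh_j\to Dh=g$. □

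### A.4 Proof of Lemma 5

Steps 1 and 2 construct a perturbation that preserves (7). Steps 3–5 prove the lemma for increasingly general targets.

**Step 1: Perturbing along an extension.** Suppose $X=Y\oplus J$, and a nonzero class in $\operatorname{Ext}(J,Y)$ maps to zero in $\operatorname{Ext}(J,M)$. Represent it by matrices $\xi=(\xi_1,\xi_2)$, and choose $\eta$ with $\partial_{J,M}\eta=(\varphi|_Y)^t\xi$. Define

$$
(X_\varepsilon)_c=\begin{pmatrix}Y_c&\varepsilon\xi_c\\0&J_c\end{pmatrix},
\qquad
\varphi_\varepsilon=(\varphi|_Y,\ \varphi|_J+\varepsilon\eta).
$$

Then $\varphi_\varepsilon:X_\varepsilon\to M$ is a morphism tending to $\varphi$ as $\varepsilon\to0$. For $\varepsilon\ne0$ it has three properties.

1. The endomorphism dimension drops:
 $$\hom(X_\varepsilon,X_\varepsilon)\le\hom(X_\varepsilon,Y)+\hom(X_\varepsilon,J)<\hom(X,X).$$
 The second inequality is strict because the identity of $Y$ does not extend to $X_\varepsilon$.
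2. If $\operatorname{Hom}(J,Z)=0$, then $\rho_{\varphi_\varepsilon}(Z)=\rho_\varphi(Z)$. Indeed, maps to $Z$ are determined by their restrictions to $Y$, where $\varphi_\varepsilon$ and $\varphi$ agree.
3. If $X$ has no $I$ blocks, or has only $P$ blocks, the same holds for $X_\varepsilon$. This follows from (K1), since $\operatorname{Hom}(Z,X)=0$ implies $\operatorname{Hom}(Z,X_\varepsilon)=0$.

If every $\varphi_\varepsilon$ with $\varepsilon\ne0$ is approximable, so is $\varphi$. By property 1, any repeated use of this reduction terminates.

**Step 2: Perturbing the last block.** Let $J$ be a block of $X$ that is last in the order of (K2), and write $X=Y\oplus J$. Suppose $J=I_e$, or $J=P_e$ with $e>a$, and suppose (7) holds at $\tau J$. We claim that Step 1 applies and preserves every instance of (7) that held before.

By (K2), $\operatorname{Ext}(P_a,\tau J)=0$. By (K3), $\operatorname{Ext}(J,\tau J)\ne0$. Hence

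$$\rho_\varphi(\tau J)\le m\hom(P_a,\tau J)=\langle X,\tau J\rangle<\hom(X,\tau J).$$

So $\operatorname{Hom}(M,\tau J)\to\operatorname{Hom}(X,\tau J)$ is not onto. By duality, $\operatorname{Ext}(J,X)\to\operatorname{Ext}(J,M)$ has a nonzero kernel. This kernel lies in $\operatorname{Ext}(J,Y)$, since $\operatorname{Ext}(J,J)=0$. Thus Step 1 applies.

Let $Z$ be a block. If $\operatorname{Hom}(J,Z)=0$, the rank at $Z$ is unchanged. Otherwise $J\preceq Z$, and (K2) gives $\operatorname{Ext}(Y,Z)=\operatorname{Ext}(J,Z)=0$. Then $\operatorname{Ext}(X_\varepsilon,Z)=0$, so

$$\rho_{\varphi_\varepsilon}(Z)\le\hom(X_\varepsilon,Z)=m\langle P_a,Z\rangle\le m\hom(P_a,Z).$$

**Step 3: $X$ has no $I$ blocks and $M$ has only $P$ blocks.** Here we use only (8) and the instances of (7) at the blocks $P_b$. View $\varphi$ as a sheaf map $\mathscr X\to\mathscr M$ by (K4). The sheaf $\mathscr X$ has rank $m$ and degree $am$, and the limit in (8) is the generic rank of $\varphi$.

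Write $\mathscr X=\mathscr Y\oplus\mathscr J$, with $\mathscr Y$ a vector bundle and $\mathscr J$ torsion, and suppose $\mathscr J\ne0$. By (8), $\mathscr K=\ker(\varphi|_{\mathscr Y})$ is a nonzero bundle, so $\operatorname{Ext}(\mathscr J,\mathscr K)\ne0$. This space injects into $\operatorname{Ext}(\mathscr J,\mathscr Y)$, because $\mathscr Y/\mathscr K\subseteq\mathscr M$ is torsion-free. It maps to zero in $\operatorname{Ext}(\mathscr J,\mathscr M)$. So Step 1 applies, and by property 2 it leaves every $\rho_\varphi(P_b)$ unchanged. Repeating, we reduce to the case where $X$ has only $P$ blocks.

Now $X$ has $m$ blocks whose indices sum to $am$. Either $X\cong P_a^m$, or its last block is $P_e$ with $e>a$. In the second case apply Step 2, which does not need (8), and repeat. The process ends at $P_a^m$.

**Step 4: Neither $X$ nor $M$ has $I$ blocks.** We induct on the length of the torsion of $\mathscr M$, for all types $a$ at once. Step 3 is the base case.

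At a closed point $q$, let $\varpi$ be a uniformizer and $\kappa$ the residue field. Put $L=\mathscr X_q$ and $K_i=\varphi^{-1}(\varpi^i\mathscr M_q)\subseteq L$. Conditions (7) at the $P$ and regular blocks, together with (8), become:

- **(S1)** $\rho_\varphi(\mathscr O(b))\le m(b-a+1)_+$ for all $b\in\mathbb Z$;
- **(S2)** $\operatorname{length}(L/K_i)\le mi$ for all $q$ and $i$;
- **(S3)** $\varphi$ has generic rank less than $m$.

For (S2), duality into $\mathscr O_q/\varpi^i$ is exact and preserves length on modules killed by $\varpi^i$. Thus $\rho_\varphi(R_{q,i})=\deg q\cdot\operatorname{length}(L/K_i)$. We show that (S1)–(S3) imply approximability.

*Twisting.* Tensoring with $\mathscr O(1)$ preserves these conditions, with $a+1$ in place of $a$. We claim that $\varphi$ is approximable if its twist is. The sequence

$$0\to H^0(\mathscr X(-1))\to H^0(\mathscr X)^2\to H^0(\mathscr X(1))\to0$$

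is exact. So $X$ is recovered from its twist $N$ as the two projections $\ker[N_2\ \ {-N_1}]\rightrightarrows N^s$, and likewise for $M$. This operation is functorial and sends $P_{a+1}$ to $P_a$. It is continuous near $N$, because the kernel of a surjective matrix varies continuously. Applying it to approximants proves the claim.

*Modification at a point.* Choose $q$ at which $\mathscr M$ has torsion, and put $\delta=\deg q$. Consider the chain

$$L\supseteq K_1\supseteq K_2+\varpi L\supseteq K_3+\varpi L\supseteq\dots\supseteq\varpi L .$$

The colength of $K_1$ is at most $m$, and that of $\varpi L$ is at least $m$. Refining the chain, choose $L'$ of colength exactly $m$, comparable with every member, such that $\varpi L\subseteq L'\subseteq K_1$.

Let $\mathscr X'\subseteq\mathscr X$ and $\mathscr M'\subseteq\mathscr M$ have stalks $L'$ and $\varpi\mathscr M_q$ at $q$, and be unchanged elsewhere. Then $\varphi$ restricts to $\varphi':\mathscr X'\to\mathscr M'$. We have $\mathscr X/\mathscr X'\cong\kappa^m$, so $\varphi'$ has type $a-\delta$. The torsion of $\mathscr M'$ is strictly shorter than that of $\mathscr M$.

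We check the three conditions for $\varphi'$. Condition (S3) is unchanged. Modulo torsion, $\mathscr M'$ is $\mathscr M$ twisted by $-\delta$, and a map into a line bundle vanishes if it vanishes away from $q$. Hence $\rho_{\varphi'}(\mathscr O(b-\delta))=\rho_\varphi(\mathscr O(b))$, which gives (S1).

Condition (S2) changes only at $q$, where we must bound the length of $L'/(L'\cap K_{i+1})$. There are two cases.

- If $K_{i+1}+\varpi L\subseteq L'$, the length is at most $m(i+1)-m=mi$.
- Otherwise $L'\subseteq K_{i+1}+\varpi L$, and the module embeds in $(K_{i+1}+\varpi L)/K_{i+1}$. Multiplication by $\varpi$ maps $L/K_i$ onto the latter, so the length is again at most $mi$.

Twist until $a-\delta\ge1$ and all four sheaves satisfy the hypothesis of (K4). By induction, $\varphi'$ has approximants $(X'^{(j)},\varphi'_j)$.

*Lifting the approximants.* Put $J=R_{q,1}^m$, and let $\iota:M'\to M$ be the inclusion. In suitable bases,

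$$X_c=\begin{pmatrix}X'_c&\xi_c\\0&J_c\end{pmatrix},\qquad\varphi=(\iota\varphi',\eta),\qquad\partial_{J,M}\eta=(\iota\varphi')^t\xi .$$

Replace $X'$ by $X'^{(j)}\cong P_{a-\delta}^m$. The upper-right entries that make the resulting pencil isomorphic to $P_a^m$ form a Zariski-open set, by (K2). It is nonempty because of the exact sequence $0\to\mathscr O(a-\delta)\to\mathscr O(a)\to\kappa\to0$. Choose $\xi^{(j)}$ in this set with $\xi^{(j)}\to\xi$.

For any coherent sheaf $\mathscr N$, there is a natural isomorphism $\operatorname{Ext}(\kappa,\mathscr N)\cong\mathscr N_q/\varpi\mathscr N_q$. Hence $\iota$ induces the zero map $\operatorname{Ext}(J,M')\to\operatorname{Ext}(J,M)$. The equations

$$\partial_{J,M}\eta_j=(\iota\varphi'_j)^t\xi^{(j)}$$

are therefore solvable. Their coefficient matrix is fixed and their right sides converge, so we can choose $\eta_j\to\eta$. The morphisms $(\iota\varphi'_j,\eta_j)$ approximate $\varphi$.

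**Step 5: The general case.** While $X$ has an $I$ block, apply Step 2. This preserves (7). It also preserves (8), by property 2, since $\operatorname{Hom}(I_e,P_b)=0$. We may thus assume that $X$ has no $I$ blocks.

Write $M=M^-\oplus M^+$, where $M^+$ collects the $I$ blocks, and $\varphi=(\varphi^-,\varphi^+)$. Since $\rho_{\varphi^-}\le\rho_\varphi$, Step 4 gives approximants $(X^{(j)},\varphi_j^-)$ of $\varphi^-$. By (K2), $\partial_{X,M^+}$ is onto, so its kernel varies continuously with $X$. There are therefore morphisms $\varphi_j^+:X^{(j)}\to M^+$ converging to $\varphi^+$. The pairs $(\varphi_j^-,\varphi_j^+)$ approximate $\varphi$. □

### A.5 Proof of Proposition 3

Any rational maps $\Gamma_c:\mathbb R^d\to\mathbb R^k$, together with rational subspaces $\mathcal U\subseteq\mathbb R^d$ and $\mathcal V\subseteq\mathbb R^k$ of equal dimension, arise from an instance. Every function on the coordinate vectors equals $\sum_i\phi(e_i)\max(x_i,0)$, so $\mathcal B=\mathbb R^d$. Set $f_c(e_i)=d\,\Gamma_ce_i$ and $g=\sum_iv_iu_i$, for bases $(u_i)$ of $\mathcal U$ and $(v_i)$ of $\mathcal V$. It therefore suffices to specify these linear data.

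**Part (a).** We reduce from Exact Cover by 3-Sets. For each triple $\{x,y,z\}$, introduce two private symbols $\alpha,\gamma$ and the two words

$$(\alpha,x,y,z,\gamma)\qquad\text{and}\qquad(\alpha,\gamma).$$

Consider choosing a prefix of each word, possibly empty, so that every ground element and every private symbol occurs exactly once. To cover $\gamma$, one word of its pair must be taken whole. To avoid repeating $\alpha$, the other must be omitted. Such a choice therefore exists exactly when an exact cover does.

Let $\mathcal V=\mathbb R^r$ have the symbols as a basis, and let $\mathbb R^N$ have the positions in the words as a basis. Let $\pi:\mathbb R^N\to\mathcal V$ send each position to its symbol. Let $\Lambda$ have one upper-triangular Jordan block per word, with distinct integer eigenvalues. Its invariant subspaces are exactly the spans of choices of prefixes.

Take $\mathcal E=\mathbb R^N\oplus\mathcal U$ with $\dim\mathcal U=r$, task space $\mathbb R^N\oplus\mathcal V$, and

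$$\Gamma_1(x,u)=(x,0),\qquad\Gamma_2(x,u)=(\Lambda x,\pi x).$$

A space containing $\mathcal U$ has the form $\mathcal S=\mathcal S'\oplus\mathcal U$, and

$$\Gamma\mathcal S\cap\mathcal V=\pi\{x\in\mathcal S':\Lambda x\in\mathcal S'\}.$$

By Lemma 4(a), zero risk is attained at width $2r$ if and only if $\pi$ maps some $\Lambda$-invariant subspace bijectively onto $\mathcal V$. This is the prefix problem.

**Part (b).** A set of nodes in a digraph is *closed* if no arc leaves it. Deciding whether there is a closed set of a given size $z$ is NP-hard. To see this, take a graph with $e$ edges and a clique size $v\ge2$ with $\binom v2\le e$. Replace each vertex by a directed cycle of length $e+1$. Replace each edge by a node with arcs into the cycles of its endpoints. A closed set of size $z=v(e+1)+\binom v2$ consists of exactly $v$ cycles and $\binom v2$ edge nodes, so it exists exactly when a $v$-clique does.

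Let the digraph have $N\ge z$ nodes. Put $\Lambda=\operatorname{diag}(1,\dots,N)$ and $Fe_i=\sum_{i\to j}e_j$. The common invariant subspaces of $\Lambda$ and $F$ are the coordinate spaces of closed sets. Let $\Theta$ be a $z\times N$ Vandermonde matrix, so that any $z$ columns are independent.

Take $\mathcal U=\mathbb R^{5z}$ and $\mathcal V=(\mathbb R^z)^5$. Start with feature space $\mathcal U\oplus(\mathbb R^N)^2$ and task space $\mathcal U^3\oplus\mathbb R^N\oplus\mathcal V$. Let $\Gamma_c$ map $\mathcal U$ identically onto its $c$-th copy. On $(\mathbb R^N)^2$, with values in $\mathbb R^N\oplus\mathcal V$, set

$$
\begin{aligned}
\Gamma_1(x,y)&=(x;\ \Theta y,0,0,0,0),\\
\Gamma_2(x,y)&=(y;\ 0,\Theta x,\Theta y,0,0),\\
\Gamma_3(x,y)&=(\Lambda x+Fy;\ 0,0,0,\Theta x,\Theta y).
\end{aligned}
$$

Then $\mathcal T=\mathcal U^3\oplus\mathcal V$ has dimension $20z$. For each basis vector $w$ of $\mathcal T$, add two task coordinates $w',w''$ and three features. The images of these features are $(w,w',w'')$ under $\Gamma_1$, $(w',w'',0)$ under $\Gamma_2$, and zero under $\Gamma_3$. Now $\Gamma_1$ is onto, so video is complete. Set $m=7z$.

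*Suppose a closed set of size $z$ exists.* Let $H$ be its coordinate space. The map $[\Gamma_1\ \Gamma_2\ \Gamma_3]$ sends $(H^2)^3$ into $H\oplus\mathcal V$, and both spaces have dimension $6z$. It is injective: the $\mathcal V$ component determines five of the six input vectors, and the remaining component determines the sixth. Hence $\mathcal S=\mathcal U\oplus H^2$ gives zero risk by Lemma 4(a).

*Suppose $\inf\mathcal L=0$.* Apply Lemma 4(b), and reduce features modulo $\mathcal U$ and tasks modulo $\mathcal T$. We obtain a space $S$ of dimension $2z$ whose three images span a space $T$ of dimension at most $21z-20z=z$.

The reduced triple of maps is a direct sum. Its first summand is $(x,y)\mapsto x,\ y,\ \Lambda x+Fy$. Every other summand is $I_2$ with zero third map. Intersect $(S,T)$ with the successive partial sums and take quotients. This gives a pair $(S_i,T_i)$ in each summand, with $S_i$ mapped into $T_i$, and

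$$\sum_i(2\dim T_i-\dim S_i)=2\dim T-\dim S\le0 .$$

In the first summand $S_1\subseteq T_1^2$, so its term is nonnegative. In $I_2$, a nonzero subspace has nonzero image, and a subspace of dimension at least two has two-dimensional image. The corresponding term is therefore positive unless $S_i=T_i=0$.

All terms must vanish. Thus $S_1=T_1^2$ and $\dim T_1=z$, and the third map gives $\Lambda T_1+FT_1\subseteq T_1$. So a closed set of size $z$ exists. □

### A.6 Proof of Corollary 2 and the Boundary Example

**Corollary 2.** Completeness gives $\omega_0=0$, so $m_*=\lceil\omega\rceil$. The pencil $M$ is a sum of copies of $I_0$ and blocks $R_{q,1}$ with distinct $q$. By (K1), the tests $P_b$ have $\rho=0$, and regular tests have ratio at most $1\le r$. The test $I_0$ has ratio $r$.

For $I_b$ with $b\ge1$, let $B_0,\dots,B_{b-1}$ be the rows of $B$. The constraints in (2) read $\psi_i=B_if_1$ and $\psi_{i+1}=B_i\Lambda f_1$ for $i<b$. The coordinates of $f_1$ are independent, so the solutions are

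$$B_i=w^\top\Lambda^i\ \ (i<b),\qquad\psi_i=w^\top\Lambda^if_1\ \ (i\le b),\qquad w\in\mathbb R^k .$$

Hence $\rho(I_b)$ is the rank in (4), with $p=b+1$. □

**Example Q3.** Take $\mathcal E=\operatorname{span}(u,\phi_1,\phi_2)$. For $\phi=\alpha\phi_1+\gamma\phi_2$, the last three coordinates of $\Gamma_1\phi$, $\Gamma_2\phi$ and the generator of $\mathcal V$ have determinant

$$\det\begin{pmatrix}\alpha&\gamma&0\\0&\alpha&\gamma\\1&0&\pm1\end{pmatrix}=\gamma^2\pm\alpha^2 .$$

A generic blend has three-dimensional image, which together with $\mathcal T$ spans $\mathbb R^5$. So $\omega_0=2$ for both signs.

For $g_-$, the representation $(u,\phi_1+\phi_2)$ attains zero risk, and hence $m_*=\omega=2$.

For $g_+$, the complex representation $(u,\phi_1+\mathrm i\phi_2)$ gives $\widehat g=g$ with complex weights. The necessity argument of A.3 holds over $\mathbb C$, and ranks do not change under complexification, so again $\omega=2$. Every real two-dimensional $\mathcal S\ni u$, however, has $\dim(\Gamma\mathcal S+\mathcal V)=5>4$. Lemma 4(b) excludes width two, and Proposition 1 gives $m_*=3$. □
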